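# Local Lyapunov Exponents of an Embedded Expanding Map: Minimax Rates as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Smith estimated the local Lyapunov exponents of a nonlinear autoregression of order $p$ at the rate $n^{-2/(p+6)}$, for a fixed noise level. We ask how much can be gained by reducing the noise. We consider $C^s$ autoregressions modulo one, with integer $s\ge2$ and Gaussian noise of known standard deviation $n^{-\alpha}$, whose noise-free part is an expanding map on an attracting torus of dimension $d<p$. Under a nondegeneracy condition we find the minimax rate for the largest exponent over a fixed horizon, up to logarithms, for every $\alpha>0$. As the noise decreases, the rate improves to $n^{-(s-1)/(2s-2+d)}$, stays there, and then deteriorates. Beyond an explicit threshold, which is $\alpha=(s+1)/d$ when $d\le4$, no estimator is uniformly consistent.

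## 1 Introduction

A local Lyapunov exponent (LLE) measures the growth of a small perturbation over a fixed number of steps. Following the one-dimensional work of Wolff [1992], Lu and Smith [1997] estimated LLEs in the model

$$x_{t+1}=m(x_t,\dots,x_{t-p+1})+\sigma\epsilon_{t+1}\tag{1.1}$$

by local quadratic regression. With bandwidth $h$, their estimator has bias of order $h^2$ and variance of order $\sigma^2/(nh^{p+2}f)$, where $f$ is the stationary density. The resulting rate is $n^{-2/(p+6)}$. For fixed $\sigma$, the room for improvement is the familiar one from regression, where the best exponent for the gradient of a $C^s$ function is $(s-1)/(2s+p)$ (Stone [1980]).

The dependence on $\sigma$ is less clear. Lu and Smith motivate (1.1) by the embedding theorem of Takens [1981], which places a deterministic system on a manifold of dimension $d<p$. Reducing the noise makes the responses more accurate, and draws the data towards this manifold, where regression is easier (Bickel and Li [2007]). But an LLE also involves derivatives of $m$ across the manifold, and only the noise explores those directions. The spurious exponents studied by Sauer, Tempkin and Yorke [1998] are a symptom of this difficulty at $\sigma=0$.

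Our aim is to find the balance between these effects over all estimators. We do so, up to logarithmic factors, for series modulo one with Gaussian noise and expanding dynamics on the manifold. The lower bounds need a nondegeneracy condition on the largest singular value.

The closest earlier results known to us concern independent observations at a fixed noise level. Kennedy et al. [2024] found the minimax rate for a conditional treatment effect, building on Robins et al. [2008, 2009]. One of our four exponents reduces formally to theirs at $\alpha=0$. We borrow from these papers the idea of concealing a local signal behind a random nuisance function. Differences over close pairs of design points are used for variance estimation by Robins et al. [2008] and Shen et al. [2020]. Dobriban et al. [2026] combine close pairs with a second, coarser scale, as we do; see also Aronow and Lopatto [2026].

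These results do not give the dependence on a vanishing $\sigma$. Their lower bounds also use the independence of the observations, whereas here each response becomes the next design point. Lemma 5.1 is our means of handling this feedback.

Section 2 states the result, and Section 3 describes the distribution of the data. The estimators are analysed in Section 4 and the lower bounds are proved in Section 5. Section 6 contains examples.

## 2 Local Lyapunov Exponents Near an Attracting Torus

Fix integers $d,q,\ell\ge1$ and $s\ge2$, and put $p=d+q$ and $\gamma=s-1$. Write

$$X_t=(x_t,\dots,x_{t-p+1})^T,\qquad Z_t=(x_t,\dots,x_{t-d+1})^T.$$

For $g:\mathbb R^d\to\mathbb R$, define

$$G(z)=(g(z),z_1,\dots,z_{d-1})^T,\qquad u_t=x_t-g(Z_{t-1}),\qquad U_t=(u_t,\dots,u_{t-q+1})^T.$$

Then $(Z_{t-q},U_t)$ is a system of coordinates for $X_t$. A function is called *periodic* if it has period one in each argument.

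Let $g_0$ be a linear form with integer coefficients plus a periodic $C^s$ function. Suppose the corresponding map $G_0$ is *expanding*: it is a diffeomorphism of $\mathbb R^d$ whose inverse is a strict contraction in some norm. Our class $\mathcal M$ consists of the functions

$$m(X_t)=g(Z_t)+B(Z_{t-q},U_t)$$

for which

(i) $g-g_0$ is periodic and $\|g-g_0\|_{C^s}\le L$;

(ii) $B$ is periodic, $\|B\|_{C^s}\le L$, and $B(z,0)=0$ for all $z$.

Here $0<L\le1/(4q)$, and $L$ is small enough that all the maps $G^{-1}$ contract by a common factor $\theta<1$. With $e_1$ the first coordinate vector, (1.1) becomes

$$Z_{t+1}=G(Z_t)+u_{t+1}e_1,\qquad u_{t+1}=B(Z_{t-q},U_t)+\sigma\epsilon_{t+1}.\tag{2.1}$$

The $\epsilon_t$ are independent standard normal variables, and $X_0$ is independent of them and uniform on $[0,1)^p$. We observe $X_0,x_1,\dots,x_n$ modulo one.

Let $|\cdot|$ denote the maximum norm; distances between states are measured on the torus. Since $|B(z,U)|\le|U|/4$, the set $\mathcal A=\{U=0\}$ is an attracting $d$-torus when $\sigma=0$. Evaluating two members $m,\tilde m$ of $\mathcal M$ on the attractor of the first gives

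$$\|g-\tilde g\|_\infty\le\sup_{\mathcal A}|m-\tilde m|+\tfrac14\|g-\tilde g\|_\infty.\tag{2.2}$$

In particular, $m$ determines $g$.

Fix $z^*$, and let $X_{(j)}\in\mathcal A$ have coordinates $(G^jz^*,0)$. With $M(X_t)=(m(X_t),x_t,\dots,x_{t-p+2})^T$, the largest LLE along this orbit is

$$\lambda(m)=\ell^{-1}\log\|J\|,\qquad J=\nabla M(X_{(\ell-1)})\cdots\nabla M(X_{(0)}),$$

where $\|J\|$ is the largest singular value. On tangent vectors to $\mathcal A$, the matrix $J$ acts as $\nabla G^\ell$, so $\|J\|$ is bounded away from zero. Hence $\lambda$ is bounded, and is a Lipschitz function of the gradients $\nabla m(X_{(j)})$.

For the lower bounds we need $\lambda$ to respond to a transverse derivative. Put $z^\circ=G_0^qz^*$.

(iii) $G_0^jz^\circ\ne z^\circ$ modulo one for $1\le j\le\ell$. For the system $g=g_0$, $B=0$, the largest singular value of $J$ is simple. It has nonzero derivative at $a=0$ when $\nabla m(X_{(0)})$ is replaced by $\nabla m(X_{(0)})+a\nabla u_0(X_{(0)})$.

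Here $u_0$ is regarded as a function of $X_0$. Section 6 gives examples satisfying (iii) for all $d,q,\ell$.

To state the rate, put $\kappa=2+d/\gamma$ and

$$\rho_0=\frac{\gamma\{1+(q+2)\alpha\}}{2s+p},\qquad\rho_1=\frac{\gamma}{2\gamma+d},\qquad\rho_2=\frac{4s-2d\alpha}{2s\kappa+d}.$$

Define also

$$\begin{aligned}
\alpha^*&=\frac{s+1}{d},&\rho_3&=\frac{d(\alpha^*-\alpha)}{\kappa}&&\text{if }d\le4,\\
\alpha^*&=\frac{2s(2\gamma+d)}{d(4\gamma+d)},\quad&\rho_3&=\frac{2(4\gamma+d)(\alpha^*-\alpha)}{2s\kappa+d-4}\quad&&\text{if }d>4,
\end{aligned}$$

and let $\rho=\max\{0,\min(\rho_0,\rho_1,\rho_2,\rho_3)\}$.

**Theorem 2.1** *Let $\sigma=n^{-\alpha}$, with $\alpha>0$ fixed. There are constants $A,c>0$ with the following properties.*

*(a) Some estimator, which may depend on $\sigma$ and on the class $\mathcal M$, satisfies*

$$\sup_{m\in\mathcal M}\mathrm P_m\{|\hat\lambda-\lambda(m)|>n^{-\rho}(\log n)^A\}\to0.$$

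*(b) If (iii) holds, then*

$$\liminf_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{m\in\mathcal M}\mathrm P_m\{|\hat\lambda-\lambda(m)|\ge n^{-\rho}(\log n)^{-A}\}\ge\tfrac13.$$

*(c) If (iii) holds and $\alpha>\alpha^*$, then (b) remains true with $c$ in place of $n^{-\rho}(\log n)^{-A}$.*

The exponent rises until $\alpha_0=1/(2\gamma+d)$. It equals $\rho_1$, which does not involve the embedding dimension, until $\alpha_1=s/d-\rho_1/2$. It then falls, reaching zero at $\alpha^*$. Since $\alpha^*>s/d$, useful noise can be polynomially smaller than $n^{-s/d}$, the worst-case error in interpolating $g$ from $n$ exact values.

The proofs use the following description of $\rho$. Set

$$\Phi(y)=2-dy-4(\alpha-\gamma/d-y)_+,\qquad y_0(\varrho)=\max\Big\{\frac1d,\frac{2\alpha+\varrho}{2s}\Big\}.$$

The maximum of $\Phi$ over $y\ge y_0$ is attained at $\max(y_0,\alpha-\gamma/d)$ if $d\le4$, and at $y_0$ if $d>4$. Substitution shows that, for $\varrho\ge0$, this maximum is at least $\kappa\varrho$ exactly when $\varrho\le\min(\rho_1,\rho_2,\rho_3)$. Consequently

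$$\max_{y\ge y_0(\rho)}\Phi(y)\ \begin{cases}=\kappa\rho,&\alpha_0\le\alpha\le\alpha^*,\\<0,&\alpha>\alpha^*.\end{cases}\tag{2.3}$$

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ or $m$. We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le C(\log n)^Cb$. We put $b(z)=\nabla_UB(z,0)$. In any dimension, $\phi$ denotes a smooth function with values in $[0,1]$, equal to one on $|z|\le1$ and supported in $|z|<2$.

## 3 The Distribution of the Data Points

We need two facts, both uniform as $\sigma\to0$. They rest on the classical distortion argument for expanding maps (Krzyżewski and Szlenk [1969]). The first concerns close returns.

**Lemma 3.1** *Let $g$ satisfy (i), let $Z_0$ be uniform, and let $Z_{t+1}=G(Z_t)+c_te_1$ for arbitrary constants $c_t$. There is $N=O(\log n)$ such that:*

*(a) the density of $Z_t$ on the torus is at least $c$ and has $C^\gamma$ norm at most $C$;*

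*(b) $\mathrm P(|Z_{t+j}-Z_t|\le r)\le Cr^d$ for all $j\ge1$ and $r>0$;*

*(c) if $t_0,\dots,t_k$ are pairwise at least $N$ apart, and the cubes $I_i$ have sides at least $n^{-4}$, then $\mathrm P(Z_{t_i}\in I_i\text{ for all }i)\le C^{k+1}\prod_i\mathrm{vol}(I_i)$.*

**Proof** Let $H$ be the inverse of the map of $\mathbb R^d$ taking $Z_t$ to $Z_{t+j}$. By the chain rule and induction on the order, its derivatives of orders $1,\dots,s$ are $O(\theta^j)$. The function $\log|\det\nabla H|$ is a sum of $j$ terms, of which the $i$th is a function with bounded $C^\gamma$ norm composed with an $i$-step inverse. Its derivatives of orders $1,\dots,\gamma$ are therefore bounded uniformly in $j$.

The preimages on the torus of $z\in[0,1)^d$ are the points $H(z+v)$, with $v$ in a finite set of integer vectors. Each weight $D_v(z)=|\det\nabla H(z+v)|$ varies by a bounded factor over the cube. Their sum is the density of $Z_{t+j}$ when $Z_t$ is uniform. This proves (a).

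The maps $z\mapsto z-H(z+v)$ are uniformly bi-Lipschitz. So the part of the cube sent within $r$ of $\mathbb Z^d$ has volume $O(r^d)$. Multiplying by $C\sup D_v$ and summing over $v$ gives (b).

Given $Z_{t+j}=z$, which determines all later states, $Z_t$ equals $H(z+v)$ with probability comparable to $D_v(z)$. If $j\ge N$, changing $z$ within the cube moves this point by less than $n^{-4}$. Comparison with the average over $z$ gives $\mathrm P(Z_t\in I\mid Z_{t+j})\le C\,\mathrm{vol}(I)$. Working backwards in time proves (c). ∎

The second fact replaces the series by independent observations.

**Lemma 3.2** *Let $\sigma=n^{-\alpha}$ and $N_1=\lceil\log^3n\rceil$. The records $(Z_{t-q},U_t,u_{t+1})$, taken at the positive multiples $t<n$ of $N_1$, can be coupled with independent copies of a triple $(Z,U,u)$. The probability of any disagreement tends to zero uniformly over $\mathcal M$, and the triple has the following properties.*

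*(a) $u=B(Z,U)+\sigma\epsilon$, where $\epsilon$ is centred and independent of $(Z,U)$, and $|U|+|u|\lesssim\sigma$.*

*(b) $Z$ has a density $\pi$, and for each fixed monomial $Q$,*

$$\pi(z)\,\mathrm E\{Q(U/\sigma)\mid Z=z\}=f_Q(z)+\tilde O(\sigma),\qquad\|f_Q\|_{C^\gamma}\lesssim1.$$

*If $Q$ has odd degree then $f_Q=0$. The function $f=f_1$ lies between $c$ and $C$.*

*(c) Given $Z$, the density of $U/\sigma$ is at most $C$, and is at least $c$ on $[-3,3]^q$.*

**Proof** Fix noise values bounded by $\log n$ and an initial $U$ with $|U|\le2\sigma\log n$. This bound on $U$ persists. Let the initial $Z$ range over $\mathbb R^d$.

We claim that the resulting states at step $t$ form a graph $U=\Gamma_t(Z)$ over $\mathbb R^d$, with Lipschitz constant $a_t\lesssim\sigma$. The coordinate $Z$ advances by $G+\Gamma_{t,q}e_1$. While $a_t$ is small, this is a diffeomorphism whose inverse contracts by a fixed $\theta_1<1$. Since $|\nabla_zB|\le C|U|$, equation (2.1) gives $a_{t+1}\le\theta_1(a_t+C\sigma\log n)$, where $Z$ is measured in the contracting norm. This proves the claim.

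Now let $\tilde H$ be the inverse of the map from the initial to the final $Z$, over at most $N_1$ steps. Let $H$ be its noise-free counterpart. Backward orbits from a common endpoint stay within $\tilde O(\sigma)$ of each other, so

$$\det\nabla\tilde H=\{1+\tilde O(\sigma)\}\det\nabla H.\tag{3.1}$$

Define $(Z,U)$ by running $N_1-1$ steps from uniform $Z$ and $U=0$, with every noise variable conditioned to be at most $\log n$ in modulus. One further such step defines $u$, and (a) holds.

Along a backward orbit, $B=b(\bar z)^TU+\tilde O(\sigma^2)$, where $\bar z$ is the corresponding point of the noise-free backward orbit. Thus, for the orbit ending at $z+v$,

$$U/\sigma=\bar U(z+v)+\tilde O(\sigma),$$

where $\bar U$ solves the linearized recursion. It is linear in the noise variables and has bounded variance. Differentiating this stable recursion shows that its coefficients have bounded $C^\gamma$ norms. By (3.1), part (b) holds with

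$$f_Q(z)=\sum_v|\det\nabla H(z+v)|\ \mathrm E\,Q\{\bar U(z+v)\}.$$

The same approximation applies to the preceding block $U^-$ of $q$ errors, and gives $\mathrm E(|U^-|\mid Z)\le C\sigma$. Both $Z$ and $U^-$ are determined before the last $q$ noise variables are drawn. Those variables give $U/\sigma$ a bounded density, which is bounded below on $[-3,3]^q$ whenever $|U^-|\le C'\sigma$. This proves (c).

It remains to prove rapid mixing. From any initial state, after $O(\log n)$ steps we have $\mathrm E|U|\le C\sigma$, and $|U|\le2\sigma\log n$ with probability $1-o(1)$. Condition on such a state and take $p$ more steps. The pair $(Z,U)\in\mathbb R^p$ then has a density $\nu$, which is the $N(0,\sigma^2I_p)$ density composed with a volume-preserving, uniformly Lipschitz map. Hence $\underline\nu(x)=\inf_{|x'-x|\le\sigma^2}\nu(x')$ has integral $1-O(\sigma)$.

Take $O(\log n)$ further steps, enough for $\tilde H$ to shrink unit cubes to diameter $\sigma^2$. For admissible $U$ and noise values, (3.1) and bounded distortion give

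$$\sum_{v\in\mathbb Z^d}\nu(\tilde H(z+v),U)\,|\det\nabla\tilde H(z+v)|\ge c\int\underline\nu(z',U)\,dz'.$$

So the final $Z$ has density at least some $c_1>0$. Choose $C'$ so that $\mathrm P(|U^-|>C'\sigma)\le c_1/4$. For any two initial states, the laws of $Z$ restricted to $\{|U^-|\le C'\sigma\}$ share mass at least $c_1/2$. By the argument for (c), the laws of $(Z,U)$ share mass at least $c$.

Iterating, we find that after $N_1-1$ steps any two laws are within $\exp(-c\log^2n)$ in total variation. The truncation of the noise has a similarly small effect, and the coupling follows. ∎

## 4 Estimation, Bias and Variance

We now prove Theorem 2.1(a). Since $\lambda$ is bounded, we may suppose that $\alpha<\alpha^*$. Put $\delta=n^{-\rho}$ and $h=\delta^{1/\gamma}$. We treat the records of Lemma 3.2 as independent, and divide them into three groups of size $n'\asymp n/\log^3n$. Residuals are always reduced modulo one to $(-\frac12,\frac12]$.

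### 4.1 A pilot estimate

Let

$$\eta=\max\{n^{-1/d}\log^6n,\ (\sigma^2/n)^{1/(2s+d)},\ \sigma^{2/s}\}.$$

The middle term is a weighted geometric mean of $n^{-1/d}$ and $\sigma^{1/s}$. So either $\eta\lesssim n^{-1/d}$ or $\eta^s\lesssim\sigma$.

Using the first group, regress $x_{t-q+1}-g_0(Z_{t-q})$ on polynomials of degree less than $s$, in overlapping cubes of side comparable to $\eta$. The regression errors are $\tilde O(\sigma)$. By Lemma 3.2(b), their conditional means are $\tilde O(\sigma^2)$. Bernstein's inequality shows that, with probability tending to one, all the rescaled design matrices are well conditioned. On the same event all the rescaled Taylor coefficients have error

$$\tilde O\{\eta^s+\sigma^2+\sigma(n\eta^d)^{-1/2}\}=\tilde O(\eta^s).$$

Join the fits by a smooth partition of unity and add $g_0$. The resulting $\hat g$ satisfies

$$|\partial^j(g-\hat g)|\lesssim\eta^{s-j},\qquad0\le j\le s,\tag{4.1}$$

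where $\partial^j$ is any derivative of order $j$. We condition on such a pilot. Let $\hat U,\hat u$ be the observable residuals obtained by using $\hat g$ in place of $g$.

### 4.2 Local polynomials for larger noise

Suppose $\alpha\le s\alpha_0/2$, which implies $\alpha\le\alpha_1$. Then $\hat U-U=\tilde O(\eta^s)=o(\sigma)$, and the change from $U$ to $\hat U$ has unit Jacobian. We can write

$$\hat u=\hat B(Z,\hat U)+\sigma\epsilon,\qquad\|\hat B\|_{C^s}\lesssim1,$$

where $\hat B$ is $m-\hat g$ in the new coordinates. We shall estimate $\hat B$ and its gradient within $\tilde O(\delta)$, uniformly on the tube $|\hat U|\le\sigma$. This tube contains $\mathcal A$.

If $\alpha\le\alpha_0$, then $h=(\sigma^{q+2}/n)^{1/(2s+p)}\le\sigma$. Fit polynomials of degree less than $s$ on cubes of side $h$ in $(Z,\hat U)$. The design density is comparable to $\sigma^{-q}$. As before, the rescaled coefficients have error

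$$\tilde O\{h^s+\sigma(nh^p\sigma^{-q})^{-1/2}\}=\tilde O(h^s),$$

which is sufficient.

If $\alpha_0<\alpha\le s\alpha_0/2$, then $h^{s/2}\le\sigma<h$, $nh^d=\delta^{-2}$ and $\eta^s=\sigma^2$. In particular Lemma 3.2(b) also holds for $\hat U$. On each cube of side $h$ in $Z$, with centre $z_0$, regress $\hat u$ on two sets of monomials:

- those in $(Z-z_0)/h$ of degree at most $2s$;
- the *mixed* monomials in $((Z-z_0)/h,\hat U/\sigma)$, meaning those of degree less than $s$ which involve $\hat U$.

By Lemma 3.2(c), the smallest eigenvalue of their second moment matrix on the cube is bounded below. Taylor's theorem gives

$$\hat B(Z,\hat U)=\hat B(Z,0)+\text{a combination of mixed monomials}+\tilde O(\sigma\delta).$$

Project $\hat B(Z,0)$ on the first set in $L^2(\pi)$ on the cube. The residual is $\tilde O(h^s)$, and the coefficients are within $\tilde O(h^s)$ of the Taylor coefficients.

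By Lemma 3.2(b), the conditional mean of a mixed monomial given $Z$ is within $\tilde O(\sigma+h^\gamma)$ of a polynomial of degree at most $2s$. Its inner product with the residual is therefore $\tilde O\{h^s(\sigma+h^\gamma)\}=\tilde O(\sigma\delta)$. The sampling errors are $\tilde O\{\sigma(nh^d)^{-1/2}\}=\tilde O(\sigma\delta)$, simultaneously over the cubes. Thus the mixed coefficients have error $\tilde O(\sigma\delta)$ and the others have error $\tilde O(h^s)$. This is again sufficient.

In either case, choose any $\tilde m\in\mathcal M$ whose values and gradient agree with the estimates on the tube to the stated tolerance. With probability tending to one, $m$ itself qualifies. By (2.2), $\|g-\tilde g\|_\infty\lesssim\delta$, so the points $X_{(j)}$ of the two systems differ by $\tilde O(\delta)$. Hence $|\lambda(\tilde m)-\lambda(m)|\lesssim\delta$.

### 4.3 Close pairs for smaller noise

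Suppose $\alpha>s\alpha_0/2$. The pilot error may now be much larger than the noise, and we remove it by differencing. Let $y$ attain the maximum in (2.3), and put $r=n^{-y}$ and $\tau=\eta^\gamma r$. The definitions, with $h\ge n^{-\alpha_0}$, give

$$r\le n^{-1/d}\le\eta\le h,\qquad\sigma^2\le h^s,\qquad r^{2s}\le\sigma^2\delta.\tag{4.2}$$

We also have

$$(\sigma+\tau)^4\lesssim\sigma^4\delta^2n^2(hr)^d,\qquad\tau^2\le\eta^\gamma\tau\lesssim\sigma\delta.\tag{4.3}$$

The first relation follows from $\Phi(y)=\kappa\rho$, because $\tau\lesssim\max(\sigma,n^{-\gamma/d}r)$. The last is immediate if $\eta^s\lesssim\sigma$. Otherwise $\eta^2\lesssim n^{-2/d}\le hr$, and so $\eta^{2\gamma}r\lesssim\delta r^s\le\delta\sigma$.

To estimate $b(z_0)$, let $\mathbf p(z)$ list the monomials in $(z-z_0)/h$ of degree less than $\gamma$. Form the column vector $V=(\mathbf p(Z)\otimes U,\ u)$, and define $\hat V$ in the same way from $\hat U,\hat u$. The successive states within a record are $G^jZ+\tilde O(\sigma)$. So (4.1) gives, for $|Z-z_0|\le3h$,

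$$\hat V=V+a(Z)+\tilde O(\sigma\eta^\gamma),\qquad|\partial^ja|\lesssim\eta^{s-j}\quad(0\le j\le s).\tag{4.4}$$

Each entry of $a$ is an entry of $\mathbf p$ times one of the functions $(g-\hat g)\circ G^j$.

Let $K$ be a bounded even kernel on $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,2s-1$. Put $\phi_h(z)=\phi((z-z_0)/h)$ and

$$W(z,z')=(hr)^{-d}\phi_h(z)\phi_h(z')K\{(z-z')/r\}.$$

Define

$$\hat\Sigma=\frac1{n'^2}\sum W(Z,Z')(\hat V-\hat V')(\hat V-\hat V')^T,$$

where the unprimed record ranges over the second group and the primed record over the third. Let $\bar W(z)=\mathrm EW(z,Z')$ and $\Sigma=2\mathrm E\{\bar W(Z)VV^T\}$. We claim that, with probability tending to one,

$$\hat\Sigma=\Sigma+\tilde O(\sigma^2\delta).\tag{4.5}$$

*Variance.* Where $W\ne0$, we have $|\hat V-\hat V'|\lesssim\sigma+\tau$. Two terms of the sum are independent unless they share a record. So each entry has variance

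$$\lesssim(\sigma+\tau)^4\{(nh^d)^{-1}+(n^2h^dr^d)^{-1}\}\lesssim\sigma^4\delta^2,$$

by (4.3) and $nr^d\le1$.

*Bias.* Write $\Delta a=a(Z')-a(Z)$, which is $\tilde O(\tau)$, and note that $\mathrm E|W|\le C$. The remainder in (4.4) contributes $\tilde O\{\sigma\eta^\gamma(\sigma+\tau)\}$. Since $\mathrm E(V\mid Z)=\tilde O(\sigma^2)$, the products of $V$ with $V'$ and with $\Delta a$ contribute $\tilde O(\sigma^4+\sigma^2\tau)$. All these are $\tilde O(\sigma^2\delta)$.

There remains $\mathrm E(W\Delta a\Delta a^T)$. Replacing $\pi$ by $f$ costs $\tilde O(\sigma\tau^2)$. By smoothing at scale $\eta$, write $f=f^\sharp+f^\flat$, with $|f^\flat|\lesssim\eta^\gamma$ and $|\partial^jf^\sharp|\lesssim\eta^{-j}$ for $j\le2s$. The function $F=\phi_hf^\sharp$ obeys the same derivative bounds. There are three kinds of term.

Two factors $f^\flat$ contribute $\tilde O(\eta^{2\gamma}\tau^2)$.

For the term $f^\flat(z)f^\sharp(z')$, fix $z$. Replace $\Delta a$ by its Taylor polynomial $T$ in $z'-z$ of degree $s-1$, which changes $\Delta a\Delta a^T$ by $\tilde O(\tau r^s)$. The function $F(z')TT^T$ vanishes at $z'=z$, and its derivatives of order $2s$ are $\tilde O(1)$. Its integral against the kernel is therefore $\tilde O(r^{2s})$. The total contribution is $\tilde O(r^{2s}+\eta^\gamma\tau r^s)$.

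Two factors $f^\sharp$ contribute $\int K(v)\Psi(rv)\,dv$, where

$$\Psi(v)=h^{-d}\int F(z)F(z+v)\{a(z+v)-a(z)\}\{a(z+v)-a(z)\}^Tdz.$$

Each entry of $\Psi$ is a sum of correlation integrals, of $Fa_i$ with $Fa_j$ or of $Fa_ia_j$ with $F$. Placing $s$ derivatives on each factor gives $|\partial^{2s}\Psi|\lesssim1$. Since $\Psi(0)=0$, the contribution is $\tilde O(r^{2s})$.

By (4.2) and (4.3), every one of these terms is $\tilde O(\sigma^2\delta)$. Chebyshev's inequality now proves (4.5).

Partition $\Sigma$ according to the two blocks of $V$. We have $\bar W=h^{-d}\phi_h\{\phi_hf+\tilde O(r/h+\sigma)\}$, so Lemma 3.2(c) gives $\Sigma_{11}\succeq c\sigma^2I$. Let $\vartheta$ hold the rescaled Taylor coefficients of $b$ at $z_0$. Then

$$\Sigma_{12}-\Sigma_{11}\vartheta=\tilde O(\sigma^2\delta).$$

Indeed, the Taylor remainder of $b$ is $O(\delta)$. If $s\ge3$, the part of $B$ that is nonlinear in $U$ contributes $\tilde O(\sigma^4)$, because the conditional third moments of $U$ are of that order. If $s=2$, it contributes $\tilde O(\sigma^3)$, and then $\sigma\le h=\delta$.

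It follows that $\hat\Sigma_{11}^{-1}\hat\Sigma_{12}=\vartheta+\tilde O(\delta)$, which gives an estimate of $b(z_0)$. Apply this at the points $z_0=\hat G^jz^*$, $0\le j<\ell$, which are within $\tilde O(\eta^s)$ of $G^jz^*$. Each $\nabla m(X_{(j)})$ is a polynomial in $b(G^jz^*)$ and the values of $\nabla g$ along the orbit. The latter are estimated within $\tilde O(\eta^\gamma)=\tilde O(\delta)$ by the pilot. Substitution completes the proof of Theorem 2.1(a).

## 5 Lower Bounds

We now choose $h$ afresh, no larger than a small constant $h_*$. Put $\delta=c_0h^\gamma$, and let $\beta(z)=\delta\phi((z-z^\circ)/h)$ on the torus. We compare null systems $m=g(Z_t)$ with alternatives of the form

$$m=g(Z_t)+\beta(Z_t)\,u_t\,\phi(U_t/h)\qquad\text{or}\qquad m=g(Z_t)+\beta(Z_t)\,u_t\,\phi(u_t/h),\tag{5.1}$$

extended periodically in $U_t$. As a function of $(Z_{t-q},U_t)$, the added term has $C^s$ norm at most $Cc_0$. It therefore satisfies (ii) when $c_0$ is small.

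Suppose all the functions $g$ used satisfy $\|g-g_0\|_{C^1}=o(\delta)$. The added term changes $\nabla m(X_{(0)})$ by $\delta\nabla u_0$, and leaves the other $\ell-1$ gradients unchanged. By (iii), the null and alternative values of $\lambda$ are separated by $c\delta$.

We condition throughout on $\beta(Z_0)=0$, which has probability at least $0.9$. We also reveal the real numbers $Y_t=x_{t+1}-g_0(Z_t)$, $0\le t<n$, which can only help the estimator. By the usual reduction to testing, it suffices to find null and alternative mixtures whose total variation distance tends to zero.

### 5.1 Two fixed systems

Take $g=g_0$ and the first form in (5.1). Under the null, $u_t=\sigma\epsilon_t$ for $t\ge1$. By Lemma 3.1(a), $Z_t$ has bounded density given the noise. The Kullback–Leibler divergence is the expected sum of squared differences of the means, divided by $2\sigma^2$. It is therefore at most

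$$C\delta^2h^d\{1+n\min(1,h/\sigma)^{q+2}\}.$$

For $\alpha\le\alpha_1$ we have $\rho=\min(\rho_0,\rho_1)$, and the bound tends to zero with $h=n^{-\rho/\gamma}/\log n$. This proves (b) in that range.

### 5.2 Gaussian comparison with feedback

Call a symmetric matrix $\mathbf C$ *predictable* if its $(t,t')$ entry depends only on $X_0$ and on the $Y_j$ with $j<\max(t,t')$. Define

$$f_{\mathbf C}(Y)=\det(2\pi\mathbf C)^{-1/2}\exp(-\tfrac12Y^T\mathbf C^{-1}Y)$$

where $\mathbf C$ is positive definite, and $f_{\mathbf C}=0$ elsewhere. Successive Schur complements factor this expression into univariate normal densities whose means and variances depend only on the past. Integrating backwards in time gives $\int f_{\mathbf C}\,dY\le1$.

**Lemma 5.1** *Let $\mathbf C,\mathbf D$ be predictable, and suppose $f_{\mathbf C}$ and $f_{\mathbf C+\mathbf D}$ are conditional densities of $Y$ given $X_0$. Suppose that*

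$$\|\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}\|\to0,\qquad T=Y^T\mathbf C^{-1}\mathbf D\mathbf C^{-1}\mathbf D\mathbf C^{-1}Y\to0$$

*in probability under the first law. Then the total variation distance between the two laws tends to zero.*

**Proof** Put $L_\pm=f_{\mathbf C\pm\mathbf D}/f_{\mathbf C}$, so that $\mathrm EL_\pm\le1$. Let $\mathbf H=\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}$ and $\tilde Y=\mathbf C^{-1/2}Y$. When $\|\mathbf H\|\le\frac12$,

$$\log(L_+L_-)=-\tfrac12\log\det(I-\mathbf H^2)-\tilde Y^T\mathbf H^2(I-\mathbf H^2)^{-1}\tilde Y\ge-\tfrac43T.$$

Hence $L_+L_-\ge1-o_P(1)$, and

$$\mathrm E(\sqrt{L_+}-\sqrt{L_-})^2\le2-2\mathrm E\sqrt{L_+L_-}\to0.$$

Together these imply $L_+\ge1-o_P(1)$. The distance is $\mathrm E(1-L_+)_+$, which tends to zero. ∎

The terms linear in $\mathbf D$ cancel on each sample path. This is why no independence between design and responses is needed.

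### 5.3 Two random systems

Suppose $\alpha>\alpha_1$, and put $y_1=(2\alpha+\rho)/(2s)$. Then $y_1>1/d$, since otherwise the maximum in (2.3) would be one, forcing $\rho=\rho_1$. Also $y_1<\alpha$, since $\rho\le\gamma\alpha_0$.

Let $r=n^{-y_1}\log n$, and let $\eta$ now be a power of two comparable to $n^{-1/d}\log^{-2}n$. Take $h=n^{-\rho/\gamma}(\log n)^{-A_1}$ if $\alpha\le\alpha^*$, and $h=h_*$ otherwise. Then $\sigma\ll r\ll\eta\ll h$, with a power of $n$ between successive terms. The logarithmic factors hidden by $\lesssim$ below do not depend on $A_1$.

We perturb $g_0$ by two independent periodic Gaussian fields. The first, $w$, is the sum of the functions

$$\frac{\mu^s}{\log^3n}\Big(\frac{z-v}{\mu}\Big)^k\phi\Big(\frac{z-v}{\mu}\Big),\tag{5.2}$$

with independent standard normal coefficients. Here $\mu$ ranges over the powers of two in $[n^{-4},\eta]$, $v$ over the grid $\mu\mathbb Z^d$ on the torus, and $k$ over multi-indices of degree at most $s$. If $y_1>2/d$, we instead set $w=0$.

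For the second field, take a partition of unity $\{\psi_j\}$ at scale $r$. Take also functions $\tilde\psi_j$ with values in $[0,1]$, equal to one within distance $r$ of the support of $\psi_j$. Both families have bounded overlap, supports of diameter $O(r)$, and $i$th derivatives $O(r^{-i})$. The function

$$\chi(z,z')=\sum_j\psi_j(z)\tilde\psi_j(z')$$

is one for $|z-z'|\le r$ and zero for $|z-z'|\ge Cr$. With further standard normal coefficients $\xi_j$, set

$$w^\pm=\frac{\sigma}{\sqrt2}\sum_j\xi_j\Big\{\delta^{-1/2}\beta\psi_j\pm\delta^{1/2}\big(\tilde\psi_j\circ G_0+\tfrac12\beta\tilde\psi_j\big)\Big\}.$$

The null has $g=g_0+w+w^+$ and $B=0$. The alternative has $g=g_0+w+w^-$ and the second form in (5.1).

Let $\xi$ collect all the coefficients together with $\epsilon_1,\dots,\epsilon_n$. It has polynomially many entries, so $|\xi|\le\log n$ with probability tending to one. On this event the fields have $C^s$ norm $O(1/\log n)$ and $C^1$ norm $O(\eta^\gamma)=o(\delta)$. Conditioning the priors on this bound for the coefficients puts them inside $\mathcal M$, with the required separation, and changes the mixtures by $o(1)$. We may therefore compare the unconditioned mixtures.

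On the same event, $|Y_t|\le r$ for every $t$; here we use $\eta^s\le n^{-2/d}=o(r)$ when $w\ne0$. Under the alternative, the cutoff $\phi(u_t/h)$ equals one for $t\ge1$. Also $\beta(Z_t)\beta(Z_{t-1})=0$, by (iii). Up to $o(1)$ in total variation, the two models are therefore

$$\begin{aligned}Y_t&=(w+w^+)(Z_t)+\sigma\epsilon_{t+1},\\Y_t&=(w+w^-)(Z_t)+\sigma\epsilon_{t+1}+\sigma\beta(Z_t)\epsilon_t.\end{aligned}\tag{5.3}$$

Each has the form $Y=\mathbf A\xi$, where row $t$ of $\mathbf A$ is a function of $Z_t$. For a fixed data sequence, the likelihood of the field coefficients is that of a Gaussian linear model with fixed design. Integrating them out shows that $Y$ has density $f_{\mathbf A\mathbf A^T}$, and that

$$\mathrm E(\xi\mid X_0,Y)=\mathbf A^T(\mathbf A\mathbf A^T)^{-1}Y.\tag{5.4}$$

Write $\mathbf C$ and $\mathbf C+\mathbf D$ for the matrices $\mathbf A\mathbf A^T$ of the null and the alternative. Both are predictable. If all $|Y_t|\le r$, then $\chi(Z_t,G_0Z_{t-1})=1$, and the change from $w^+$ to $w^-$ cancels the covariance added by the last term of (5.3). What remains is $\mathbf D=-(\mathbf R+\mathbf R^T)$, where

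$$\mathbf R_{tt'}=\sigma^2\beta(Z_t)\big\{\chi(Z_t,G_0Z_{t'})1_{t'\ne t-1}+\tfrac12\beta(Z_{t'})\chi(Z_t,Z_{t'})1_{t'\ne t}\big\}.\tag{5.5}$$

Thus only close returns distinguish the models. If $y_1>2/d$, Lemma 3.1(b) shows that $\mathbf D=0$ with probability $1-O(n^2r^d)-o(1)\to1$, and Lemma 5.1 finishes the proof. We may therefore suppose that $y_1\le2/d$.

### 5.4 The information in close returns

We verify the hypotheses of Lemma 5.1 under the null. Given $\xi$ with $|\xi|\le\log n$, Lemma 3.1 applies; the conditioning on $Z_0$ affects its upper bounds only by a constant factor. Let $\mathcal G$ be the event that $|\xi|\le\log n$ and that, among $Z_0,\dots,Z_n$,

- no two points are within $n^{-3}$;
- points within $10\eta$ of each other have times at least $N$ apart;
- no point has more than $\log n$ others within $5\eta$.

By Lemma 3.1(b), the first two conditions fail with probability $O(n^{2-3d}+nN\eta^d)=o(1)$. Cover the torus by cubes of side $\eta$ and apply Lemma 3.1(c). This shows that the second condition holds and the third fails with probability at most $Cn(Cn\eta^d)^{\log n}=o(1)$. We work on $\mathcal G$, in three steps.

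First, we bound $\mathbf C^{-1}$. For $t<n$, let $r_1(t)\le\dots\le r_{s+1}(t)$ be the distances from $Z_t$ to its nearest neighbours among $Z_0,\dots,Z_{n-1}$, each truncated at $\eta$. Put

$$\omega_t=\min\Big\{1,\frac{\sigma}{r_1(t)\cdots r_s(t)}\Big\},\qquad\Omega=\mathrm{diag}(\omega_t).$$

We construct a vector $F_t$, of $\ell^1$ norm $\lesssim\omega_t/\sigma$, such that $\mathbf AF_t$ is the $t$th unit vector. One candidate has the single entry $1/\sigma$, in the position of $\epsilon_{t+1}$.

For a second candidate, choose a power of two $\mu\in(r_{s+1}(t)/6,\ r_{s+1}(t)/3]$ and a grid point $v$ with $|Z_t-v|\le\mu$. The corresponding bump in (5.2) equals one at $Z_t$, and its support contains at most $s$ other data points. For each of these points, take an affine function equal to one at $Z_t$ and zero at that point, with slope $1/r_i(t)$. Their product, as a polynomial in $(z-v)/\mu$, has coefficients at most $C\prod_{i\le s}\{\mu/r_i(t)\}$. Multiplying by the bump gives a combination of the functions (5.2), with coefficients $\lesssim1/\prod_{i\le s}r_i(t)$, which is one at $Z_t$ and zero at the other points.

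Let $F_t$ be the smaller candidate, and let $\mathbf F$ have these columns. Then $\mathbf A\mathbf F=I$, and each row of $\mathbf F$ has $O(\log n)$ nonzero entries. Since $\mathbf A^T\mathbf C^{-1}\mathbf A$ is an orthogonal projection,

$$\mathbf C^{-1}\preceq\mathbf F^T\mathbf F\preceq\tilde O(\sigma^{-2})\,\Omega^2.\tag{5.6}$$

By (5.4), $\mathbf C^{-1}Y=\mathbf F^T\mathrm E(\xi\mid X_0,Y)$. Since $\mathrm E|\xi|=O(\sqrt{\log n})$, Markov's inequality gives, with probability tending to one,

$$|(\mathbf C^{-1}Y)_t|\lesssim\omega_t/\sigma\qquad\text{for all }t.\tag{5.7}$$

Second, we use the sparsity of $\mathbf D$. Define $\bar r_i(t)$ and $\bar\omega_t$ for $t\le n$ in the same way, with $Z_n$ included among the points. Clearly $\omega_t\le\bar\omega_t$.

We also have $\omega_t\lesssim\bar\omega_{t+1}$. To see this, note that the null dynamics give $\bar r_i(t+1)\le Cr_i(t)+2\sigma\log n$. If $r_1(t)\ge\sigma$, we compare the two products factor by factor. Otherwise $\bar r_1(t+1)\lesssim\sigma$, so that $1\lesssim\bar\omega_{t+1}$.

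Let

$$S=\{t\le n:\ |Z_t-z^\circ|\le3h,\ \bar r_1(t)\le Cr\}.$$

By (5.5), each nonzero entry of $\mathbf D$ is $O(\sigma^2\delta)$ and has both indices in $S\cup(S-1)$. Each row has $O(\log n)$ such entries. From (5.6), (5.7), the Cauchy–Schwarz inequality and $2\omega_t^2\omega_{t'}^2\le\omega_t^4+\omega_{t'}^4$, we obtain

$$\|\mathbf C^{-1/2}\mathbf D\mathbf C^{-1/2}\|^2+T\ \lesssim\ \sigma^{-4}\sum_{t,t'}\omega_t^2\mathbf D_{tt'}^2\omega_{t'}^2\ \lesssim\ \delta^2\sum_{t\in S}\bar\omega_t^4.\tag{5.8}$$

Third, we bound the last sum. Classify $t\in S$ by the powers of two $\mu_i$ for which $\bar r_i(t)\in(\mu_i/2,\mu_i]$, $1\le i\le s$. There are $O(\log^sn)$ classes.

Each $\mu_i<\eta$ requires a separate neighbour within distance $\mu_i$, and on $\mathcal G$ the times involved are at least $N$ apart. Cover the ball about $z^\circ$ by cubes of side $n^{-4}$, apply Lemma 3.1(c), and sum over these times. The probability that $\mathcal G$ holds and $t$ lies in the class is

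$$\lesssim h^d\prod_{i\le s}(n\mu_i^d).$$

Factors with $\mu_i=\eta$ may be included because $1\lesssim n\eta^d$.

Define $y$ by $\prod_i\mu_i=n^{-y-\gamma/d}$. Then

$$n^{-y}\le\mu_1\lesssim n^{-y_1},\qquad\prod_i(n\mu_i^d)=n^{1-dy},\qquad\bar\omega_t\le Cn^{-(\alpha-\gamma/d-y)_+}.$$

Sum over $t$ and over the classes. Since $\Phi$ is Lipschitz,

$$\delta^2\,\mathrm E\Big(1_{\mathcal G}\sum_{t\in S}\bar\omega_t^4\Big)\lesssim h^{2\gamma+d}\max_{y\ge y_1}n^{\Phi(y)}.$$

By (2.3), the right side is $(\log n)^{-A_1(2\gamma+d)}$ if $\alpha\le\alpha^*$. If $\alpha>\alpha^*$, it is a constant times a negative power of $n$. With $A_1$ large enough, the left side of (5.8) therefore tends to zero in probability. Lemma 5.1 completes the proof of Theorem 2.1(b) and (c). ∎

## 6 Examples

We first check condition (iii). Suppose $z^*$ has an infinite orbit modulo one, so that the first part holds. For $g=g_0$ and $B=0$, put $v=\nabla M(X_{(\ell-1)})\cdots\nabla M(X_{(1)})e_1$. If the largest singular value is simple, with unit right singular vector $V$, the derivative in (iii) is

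$$\|J\|^{-1}\{(JV)^Tv\}\{\nabla u_0^TV\}.\tag{6.1}$$

When $d=1$, the matrix $J^TJ$ is diagonal. Its first entry exceeds one and the others are zero or one. Thus $V=e_1$, and (6.1) equals $g_0'(z^\circ)\,v^Tv/\|J\|\ne0$. So (iii) holds for every expanding circle map, in every embedding dimension $p\ge2$.

When $d\ge2$, take $g_0(z)=z_1+\dots+z_{d-1}+(d+1)z_d$. Its characteristic polynomial has no zero in the closed unit disc, so $G_0$ is expanding. The matrix $J^TJ$ consists of a $d\times d$ block with all entries at least one, and a diagonal block of zeros and ones. By the Perron–Frobenius theorem, the largest singular value is simple, $V_1,\dots,V_d>0$, and $(JV)^Tv>0$.

If the last factor of (6.1) vanishes, alter $\partial g_0/\partial z_1$ slightly at $G_0^{q-1}z^*$, by a local perturbation that keeps the value and the other partial derivatives there. This leaves $J$ unchanged and makes the factor nonzero, because $V_2>0$.

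The table evaluates the theorem for $s=4$, the smoothness assumed by Lu and Smith, and for the Takens dimension $p=2d+1$.

| $d$ | $p$ | Lu–Smith exponent | $\rho$ as $\alpha\to0$ | Best exponent $\rho_1$ | Attained for $\alpha$ in | Threshold $\alpha^*$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 2/9 | 3/11 | 3/7 | [1/7, 53/14] | 5 |
| 2 | 5 | 2/11 | 3/13 | 3/8 | [1/8, 29/16] | 5/2 |
| 3 | 7 | 2/13 | 1/5 | 1/3 | [1/9, 7/6] | 5/3 |
| 4 | 9 | 2/15 | 3/17 | 3/10 | [1/10, 17/20] | 5/4 |
| 6 | 13 | 2/19 | 1/7 | 1/4 | [1/12, 13/24] | 8/9 |

In the first row, $\rho$ is successively $3(1+4\alpha)/11$, $3/7$, $(48-6\alpha)/59$ and $3(5-\alpha)/7$. The changes occur at $\alpha=1/7$, $53/14$ and $61/15$.

## 7 Summary and Conclusions

For the systems studied here, reducing the noise can remove the embedding dimension from the rate of estimation of the largest LLE. It cannot raise the exponent above $(s-1)/(2s-2+d)$. At very small noise levels, the remaining information about transverse derivatives comes from close returns of the trajectory. Under condition (iii), these cease to allow uniformly consistent estimation once $\alpha>\alpha^*$.

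We have not determined the logarithmic factors, or whether consistency is possible at $\alpha=\alpha^*$. The estimators use knowledge of $\sigma$, $d$ and $s$, and were designed to establish rates. The proofs rely on Gaussian noise and on uniform expansion along a smooth attractor. They do not cover fractal attractors such as that of the cosine map in Lu and Smith [1997], where the attractor itself may supply transverse information.

## References

Aronow, P. M. and Lopatto, P. [2026] *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170.

Bickel, P. J. and Li, B. [2007] *Local polynomial regression on unknown manifolds*, IMS Lecture Notes Monogr. Ser. **54**, 177–186.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. [2026] *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach*, arXiv:2609.08783.

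Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. [2024] *Minimax rates for heterogeneous causal effect estimation*, Ann. Statist. **52**, 793–816.

Krzyżewski, K. and Szlenk, W. [1969] *On invariant measures for expanding differentiable mappings*, Studia Math. **33**, 83–92.

Lu, Z.-Q. and Smith, R. L. [1997] *Estimating local Lyapunov exponents*, Fields Institute Communications **11**, 135–151.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. [2008] *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. [2009] *Semiparametric minimax rates*, Electron. J. Statist. **3**, 1305–1321.

Sauer, T. D., Tempkin, J. A. and Yorke, J. A. [1998] *Spurious Lyapunov exponents in attractor reconstruction*, Phys. Rev. Lett. **81**, 4341–4344.

Shen, Y., Gao, C., Witten, D. and Han, F. [2020] *Optimal estimation of variance in nonparametric regression with random design*, Ann. Statist. **48**, 3589–3618.

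Stone, C. J. [1980] *Optimal rates of convergence for nonparametric estimators*, Ann. Statist. **8**, 1348–1360.

Takens, F. [1981] *Detecting strange attractors in turbulence*, Lecture Notes in Math. **898**, Springer, Berlin, pp. 366–381.

Wolff, R. C. L. [1992] *Local Lyapunov exponents: Looking closely at chaos*, J. R. Statist. Soc. B **54**, 353–371.
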